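# On a short proof of the deterministic reformulations of joint chance constraints under convex moment ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Ahmed gave an exact deterministic description of a distributionally robust joint chance constraint. In their setting the uncertain constraints are concave in the decision and convex in the random parameters, and the ambiguity set is given by convex moment constraints satisfying a Slater condition. From this description they derived convex reformulations in four cases. We give a short common proof of these results, based on one hyperplane separation in finite dimensions and Markov's inequality. The proof shows that the joint constraint holds exactly when the individual chance constraints have dual multipliers on a common ray. The formulas for one uncertain constraint and for one moment constraint are instances of this statement, a moment equality giving a union of two convex sets. The formulas for linear moments with unrestricted support, and for separable constraints with positively homogeneous data on a cone, follow by substitution.

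## 1 Introduction

### 1.1 Problem Setting

Fix $\epsilon\in(0,1)$, a set $\Xi\subseteq\mathbb R^m$, and functions $f_i:\mathbb R^n\times\Xi\to\mathbb R$ for $i\in[I]:=\{1,\dots,I\}$. Our object is the feasible set of a distributionally robust joint chance constraint,

$$
Z_{\rm D}:=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big[f_i(x,\boldsymbol\xi)\ge0,\ \forall i\in[I]\big]\ge1-\epsilon\Big\}.\tag{1}
$$

The ambiguity set $\mathcal P$ consists of the probability measures on $\Xi$ that satisfy finitely many moment constraints

$$
\mathbb E_{\mathbb P}[\phi_t(\boldsymbol\xi)]=g_t,\ \ t\in\mathcal T_1,\qquad \mathbb E_{\mathbb P}[\phi_t(\boldsymbol\xi)]\ge g_t,\ \ t\in\mathcal T_2.\tag{2}
$$

The functions $\phi_t:\Xi\to\mathbb R$ and $f_i(x,\cdot)$ are understood to be measurable. The following assumptions are in force throughout.

**(A1)** Every $f_i$ is concave in $x$ and convex in $\xi$.

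**(A2)** The set $\Xi$ is nonempty and convex.

**(A3)** The function $\phi_t$ is linear for $t\in\mathcal T_1$ and concave for $t\in\mathcal T_2$.

**(A4)** (Slater's condition) System (2) is feasible for every right-hand side sufficiently close to $(g_t)_t$.

These are the assumptions of Xie and Ahmed [10], except that we do not need $\Xi$ to be closed or the $\phi_t$ to be continuous.

### 1.2 Contributions

The main result of [10] is an exact reformulation of $Z_{\rm D}$ (Theorem 1 there), together with its specializations to four cases (Theorems 4–8 there). We reprove all of these, with the same explicit formulas.

1. We obtain the exact reformulation from a single separating hyperplane. Its normal vector contains all the multipliers, both for the moments and for the uncertain constraints.

2. The same proof gives a second description of $Z_{\rm D}$. Each uncertain constraint contributes one convex inequality in $x$ and a multiplier vector. The only coupling is that these vectors lie on a common ray.

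3. The four cases are read off from the second description. The ray condition is automatic for one uncertain constraint or one moment inequality, and is a choice of sign for one moment equality. For linear moments on $\mathbb R^m$ the multipliers can be taken to be zero. In the separable, positively homogeneous case they can be normalized.

We also recover the statements of [10] on when the CVaR approximation is exact. The disjunctive description of that approximation (Theorem 2 there) is no longer needed. We do not revisit it or the results on binary decisions.

### 1.3 Connection to existing works

The proof in [10] dualizes in two stages. It invokes strong duality with attainment for a linear program over measures [1, Theorem 5.99]. It then passes from strict to weak inequalities and applies a convex theorem of alternatives to each uncertain constraint. Such sequential dualization remains the usual method, as the recent account in [9] notes. The first stage can be done by separation in moment space, following Isii [6], but one further separation per constraint is then still required.

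The convexity results in [10] take more work. The case $I=1$ passes through the CVaR approximation, two further applications of moment duality, and Fourier–Motzkin elimination. The case of one moment inequality has its own elimination and a three-step comparison with an auxiliary set. Here both cases are immediate from Theorem 1.

A second approach reduces the problem over measures to a finite convex program. Han et al. [3] start from the Richter–Rogosinski theorem, merge atoms into their barycenters, and convexify with perspective functions. Hanasusanto et al. [4, 5] obtain finite reductions for chance constraints. Zhen et al. [11] avoid semi-infinite duality through a general duality theory for conjugates and perspectives. Our proof needs neither a finite-support theorem nor perspective functions.

Several of our ingredients are borrowed. Separation in moment space is due to [6] and related classical work, and the merging of atoms is as in [3]. Bounding a probability by the mean of a nonnegative combination of moment functions is the classical method for Chebyshev inequalities (cf. [7]). Weights on the individual constraints were used in [2], and were shown in [12] to make the CVaR approximation essentially exact under second-order moment information. The function $G_i$ below and the computation in step (ii) of the proof of Theorem 1 come from the special cases in [10]. The homogeneous case originates in [5].

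Our contribution is to add one coordinate per uncertain constraint, so that one separation suffices, and to prove the common-ray description for any number of moments. We are not aware of an earlier statement of that description.

Section 2 collects the tools, Section 3 proves the reformulation, and Section 4 treats the four cases.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal T:=\mathcal T_1\cup\mathcal T_2$, $\phi:=(\phi_t)_{t\in\mathcal T}$ and $g:=(g_t)_{t\in\mathcal T}$. Put

$$
K:=\{0\}^{\mathcal T_1}\times\mathbb R_+^{\mathcal T_2},\qquad \Gamma:=\mathbb R^{\mathcal T_1}\times\mathbb R_+^{\mathcal T_2}.
$$

Thus $\gamma\in\Gamma$ if and only if $\gamma^\top u\ge0$ for all $u\in K$. Moreover, $\mathbb E_{\mathbb P}[\gamma^\top\phi(\boldsymbol\xi)]\ge g^\top\gamma$ for $\gamma\in\Gamma$ and $\mathbb P\in\mathcal P$. We write $\mathbb R_{++}:=(0,\infty)$, and $e_i$ denotes a unit coordinate vector. The constraints that can be violated at $x$ are indexed by

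$$
I_1(x):=\{i\in[I]:\ f_i(x,\xi)<0\text{ for some }\xi\in\Xi\}.
$$

### 2.2 Some standard results

We use two textbook facts.

**Lemma 1.** *(Separation, [8, Theorems 11.1 and 11.3]) If $D,N\subseteq\mathbb R^d$ are nonempty, convex and disjoint, then some $v\ne0$ satisfies $\sup_{y\in D}v^\top y\le\inf_{y\in N}v^\top y$.*

If $N$ is invariant under positive scaling, the infimum, being finite, is zero.

**Lemma 2.** *(Markov's inequality) If $Y\ge0$ is a random variable, $r\ge0$, and $\mathbb E[Y]\le\epsilon r$, then $\mathbb P[Y>r]\le\epsilon$.*

The case $r=0$ is included, since then $Y=0$ almost surely.

### 2.3 $\phi$-conjugate functions

Following [10], for $\gamma\in\Gamma$ and $\alpha\ge0$ define

$$
\psi_0(\gamma):=\sup_{\xi\in\Xi}\gamma^\top\phi(\xi),\qquad
\psi_{f_i}(\gamma,\alpha,x):=\sup_{\xi\in\Xi}\big(\gamma^\top\phi(\xi)-\alpha f_i(x,\xi)\big),
$$

and set

$$
G_i(\gamma,x):=-g^\top\gamma+(1-\epsilon)\psi_0(\gamma)+\epsilon\,\psi_{f_i}(\gamma,1,x).\tag{3}
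$$

These functions take values in $\mathbb R\cup\{+\infty\}$. By (A1), both suprema in (3) are suprema of convex functions of $(\gamma,x)$, so $G_i$ is jointly convex. From the definitions,

$$
G_i(0,x)\le0\iff i\notin I_1(x).\tag{4}
$$

Slater's condition enters through the next lemma.

**Lemma 3.** *For $\gamma\in\Gamma$ we have $\psi_0(\gamma)\ge g^\top\gamma$, with equality only if $\gamma=0$.*

*Proof.* For small $\delta>0$, some $\mathbb P$ satisfies (2) with right-hand side $g+\delta\gamma$. Hence $\psi_0(\gamma)\ge\mathbb E_{\mathbb P}[\gamma^\top\phi(\boldsymbol\xi)]\ge g^\top\gamma+\delta\|\gamma\|_2^2$. □

## 3 Deterministic formulations

### 3.1 Direct reformulation

The equivalence of (a) and (b) below is Theorem 1 of [10]. Statement (c) is the common-ray description.

**Theorem 1.** *Under (A1)–(A4), the following are equivalent for every $x\in\mathbb R^n$.*

*(a) $x\in Z_{\rm D}$.*

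*(b) There are $\lambda\in\mathbb R$, $\gamma\in\Gamma$ and $\alpha_i\ge0$, $i\in I_1(x)$, such that*

$$
\begin{aligned}
&\lambda+g^\top\gamma\ge1-\epsilon, &&\text{(5a)}\\
&\lambda+\psi_0(\gamma)\le1, &&\text{(5b)}\\
&\lambda+\psi_{f_i}(\gamma,\alpha_i,x)\le0,\quad\forall i\in I_1(x). &&\text{(5c)}
\end{aligned}
$$

*(c) There are $\gamma\in\Gamma$ and $\tau\in\mathbb R_+^I$ such that $G_i(\tau_i\gamma,x)\le0$ for all $i\in[I]$.*

*Proof.* Write $J:=I_1(x)$ and $f_i(\xi):=f_i(x,\xi)$.

**(i) (a) implies (b).** In $\mathbb R\times\mathbb R^{\mathcal T}\times\mathbb R^J$, let $D$ be the convex hull of the points

$$
y_0(\xi):=\big(-\epsilon,\ \phi(\xi)-g,\ 0\big),\qquad
y_i(\xi):=\big(1-\epsilon,\ \phi(\xi)-g,\ -f_i(\xi)e_i\big),
$$

where $\xi\in\Xi$ and $i\in J$. We claim that $D$ is disjoint from $N:=\mathbb R_{++}\times K\times\mathbb R_{++}^J$.

Suppose a convex combination of these points lies in $N$. For each $i\in\{0\}\cup J$, replace its terms of the form $y_i(\cdot)$ by the single term $p_iy_i(\xi_i)$. Here $p_i$ is their total weight and $\xi_i\in\Xi$ is the weighted mean of their arguments, chosen arbitrarily if $p_i=0$. By (A1) and (A3), this adds a vector of $\{0\}\times K\times\mathbb R_+^J$ to the combination, which therefore stays in $N$. Its three blocks now give

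$$
\sum_{i\in J}p_i>\epsilon,\qquad
\sum_{i\in\{0\}\cup J}p_i\phi(\xi_i)-g\in K,\qquad
p_if_i(\xi_i)<0,\ \ \forall i\in J.
$$

So the distribution with masses $p_i$ at the points $\xi_i$ belongs to $\mathcal P$ and has violation probability greater than $\epsilon$. This contradicts (a) and proves the claim.

By Lemma 1, some nonzero $(\mu,\gamma,\alpha)$ defines a linear functional that is nonnegative on $N$ and nonpositive on $D$. Nonnegativity extends to the closure of $N$ and gives $\mu\ge0$, $\gamma\in\Gamma$ and $\alpha\ge0$. Nonpositivity at the points $y_0(\xi)$ and $y_i(\xi)$ gives

$$
\begin{aligned}
\psi_0(\gamma)-g^\top\gamma&\le\mu\epsilon, &&\text{(6a)}\\
\psi_{f_i}(\gamma,\alpha_i,x)-g^\top\gamma&\le-\mu(1-\epsilon),\quad\forall i\in J. &&\text{(6b)}
\end{aligned}
$$

If $\mu=0$, then $\gamma=0$ by (6a) and Lemma 3. Then (6b) says that $\alpha_if_i\ge0$ on $\Xi$, so $\alpha=0$ by the definition of $J$, a contradiction. We may therefore scale to $\mu=1$, and $\lambda:=1-\epsilon-g^\top\gamma$ yields (5).

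**(ii) (b) implies (c).** Combining (5a) with (5b) and (5c) gives (6) with $\mu=1$. Let $i\in J$. Since $\psi_{f_i}(\gamma,0,x)=\psi_0(\gamma)\ge g^\top\gamma$, inequality (6b) forces $\alpha_i>0$. Adding (6a) and (6b) with weights $1-\epsilon$ and $\epsilon$, and dividing by $\alpha_i$, gives $G_i(\gamma/\alpha_i,x)\le0$. Take $\tau_i:=1/\alpha_i$ for $i\in J$ and, by (4), $\tau_i:=0$ for $i\notin J$.

**(iii) (c) implies (a).** We may assume $J\ne\emptyset$. By (4), $\tau_i>0$ for every $i\in J$, and hence $\psi_0(\gamma)<\infty$. Define

$$
Y(\xi):=\psi_0(\gamma)-\gamma^\top\phi(\xi)\ge0,\qquad
r:=\frac{\psi_0(\gamma)-g^\top\gamma}{\epsilon}\ge0.
$$

For $i\in J$, substitution in (3) gives

$$
0\ge G_i(\tau_i\gamma,x)=\epsilon\sup_{\xi\in\Xi}\big[\tau_i\big(r-Y(\xi)\big)-f_i(\xi)\big].
$$

Thus $Y(\xi)>r$ whenever any constraint is violated at $\xi$. Every $\mathbb P\in\mathcal P$ has $\mathbb E_{\mathbb P}[Y]\le\epsilon r$, so Lemma 2 gives (a). □

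### 3.2 Biconvex approximation

We next recover Theorem 3 and Corollary 4 of [10]. The convex formulas of Section 4 do not depend on this subsection.

Let $Y_C$ be the set of $x$ for which (b) holds with $[I]$ in place of $I_1(x)$. The CVaR approximation $Z_C$ is the set of $x$ for which some $\alpha\in\mathbb R_{++}^I$ and $\beta\in\mathbb R$ satisfy

$$
\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[(L-\beta)_+\big]\le-\epsilon\beta,
\qquad\text{where } L:=\max_{i\in[I]}\{-\alpha_if_i(x,\boldsymbol\xi)\}.\tag{7}
$$

**Corollary 1.** *We have $Y_C\subseteq Z_C\subseteq Z_{\rm D}$. The three sets coincide if $\inf_{\xi\in\Xi}f_i(x,\xi)\ne0$ for all $x\in Z_{\rm D}$ and $i\in[I]$. If $I=1$, then $Z_C=Z_{\rm D}$ without this condition.*

*Proof.* If $x\in Y_C$, then every $\alpha_i$ is positive, as in step (ii). By (5), the function $1-\lambda-\gamma^\top\phi$ dominates $(L+1)_+$ and has mean at most $\epsilon$. So (7) holds with $\beta=-1$. Next, (7) forces $\beta\le0$, and Lemma 2 with $Y=(L-\beta)_+$ and $r=-\beta$ gives $\mathbb P[L>0]\le\epsilon$. This proves the inclusions.

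Now let $x\in Z_{\rm D}$. Under the stated condition, a solution of (5) extends to $i\notin I_1(x)$ by $\alpha_i:=1/\inf_\xi f_i(x,\xi)$, so $x\in Y_C$. If $I=1$, then either $I_1(x)=\{1\}$ and $x\in Y_C$, or $I_1(x)=\emptyset$ and (7) holds with $\alpha_1=1$, $\beta=0$. □

## 4 Convexity conditions for $Z_{\rm D}$

We now specialize Theorem 1(c). Recall that each $G_i$ is jointly convex and that projections of convex sets are convex.

### 4.1 Single uncertain constraint

Together with Corollary 1, the next statement is Theorem 4 of [10].

**Theorem 2.** *If $I=1$, then $Z_{\rm D}$ is the convex set $\{x:\ G_1(\gamma,x)\le0\text{ for some }\gamma\in\Gamma\}$.*

*Proof.* In Theorem 1(c), the product $\tau_1\gamma$ ranges over $\Gamma$. □

### 4.2 Single moment constraint

The next statement contains Theorems 5 and 6 of [10].

**Theorem 3.** *If $|\mathcal T_1|=0$ and $|\mathcal T_2|=1$, then $Z_{\rm D}$ is the convex set*

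$$
Z^+:=\{x:\ \exists\,\widehat\gamma\in\mathbb R_+^I\text{ with }G_i(\widehat\gamma_i,x)\le0,\ \forall i\in[I]\}.
$$

*If $|\mathcal T_1|=1$ and $|\mathcal T_2|=0$, then $Z_{\rm D}$ is the union of the convex sets $Z^+$ and $Z^-$, where $Z^-$ is defined in the same way with $\widehat\gamma\le0$.*

*Proof.* In Theorem 1(c), the vector $(\tau_i\gamma)_{i\in[I]}$ ranges over $\mathbb R_+^I$ when $\Gamma=\mathbb R_+$, and over $\mathbb R_+^I\cup(-\mathbb R_+^I)$ when $\Gamma=\mathbb R$. □

By Theorems 2 and 3, under one moment inequality the joint constraint is equivalent to the $I$ individual chance constraints, each with risk $\epsilon$. This is Proposition 6 of [10]. The next example shows that the ray condition cannot be dropped in general.

**Example 1.** Take $\Xi=[-1,1]$, the moment equality $\mathbb E_{\mathbb P}[\boldsymbol\xi]=0$, $\epsilon=3/4$, $f_1=x+\xi$ and $f_2=x-\xi$. Then

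$$
4G_1(\gamma,x)=|\gamma|+3|\gamma-1|-3x,\qquad 4G_2(\gamma,x)=|\gamma|+3|\gamma+1|-3x.
$$

Each individual chance constraint holds for $x\ge1/3$, with multipliers $1$ and $-1$ respectively. Multipliers on a common ray exist exactly when $x\ge1$, so $Z_{\rm D}=[1,\infty)$.

### 4.3 Linear moment constraints

The next statement is Theorem 7 of [10].

**Theorem 4.** *If $\Xi=\mathbb R^m$ and every $\phi_t$ is linear, then $Z_{\rm D}$ is the convex set $\{x:\ f_i(x,\xi)\ge0,\ \forall\xi\in\mathbb R^m,\ i\in[I]\}$.*

*Proof.* If $G_i(\gamma,x)\le0$ for some $\gamma\in\Gamma$, then the linear function $\gamma^\top\phi$ is bounded above on $\mathbb R^m$, and so is constant. By Lemma 3,

$$
0\ge G_i(\gamma,x)=\psi_0(\gamma)-g^\top\gamma+G_i(0,x)\ge G_i(0,x).
$$

By (4), Theorem 1(c) therefore holds exactly when $I_1(x)=\emptyset$. □

### 4.4 Positively homogeneous moment constraints

The last statement is Theorem 8 of [10], with the domains of the conjugate functions written out.

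**Theorem 5.** *Let $\Xi$ be a convex cone containing $0$, and let every $\phi_t$ be positively homogeneous. Suppose $f_i(x,\xi)=w_i(x)-h_i(\xi)$, where $w_i$ is concave and $h_i$ is concave and positively homogeneous. Put $I_2:=\{i\in[I]:\ h_i\le0\text{ on }\Xi\}$. Then $x\in Z_{\rm D}$ if and only if there are $\gamma\in\Gamma$ and $\alpha_i\ge0$, $i\notin I_2$, such that*

$$
\begin{aligned}
&g^\top\gamma\ge-\epsilon,\qquad \gamma^\top\phi\le0\text{ on }\Xi, &&\text{(8a)}\\
&\alpha_iw_i(x)\ge1,\qquad \gamma^\top\phi+\alpha_ih_i\le0\text{ on }\Xi,\qquad\forall i\notin I_2, &&\text{(8b)}\\
&w_i(x)\ge0,\qquad\forall i\in I_2. &&\text{(8c)}
\end{aligned}
$$

*The solutions $(x,\gamma,\alpha)$ form a convex set, so $Z_{\rm D}$ is convex.*

*Proof.* A positively homogeneous function on $\Xi$ has supremum $0$ or $+\infty$. Hence $G_i(\tau_i\gamma,x)\le0$ is equivalent to

$$
\tau_i\gamma^\top\phi\le0\text{ on }\Xi,\qquad
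\tau_i\gamma^\top\phi+h_i\le0\text{ on }\Xi,\qquad
-\tau_ig^\top\gamma\le\epsilon\,w_i(x).\tag{9}
$$

A solution of (8) satisfies (9) with $\tau_i=1/\alpha_i$ for $i\notin I_2$ and $\tau_i=0$ for $i\in I_2$.

Conversely, let (9) hold for every $i$. Lemma 3 gives $\tau_ig^\top\gamma\le\psi_0(\tau_i\gamma)=0$, so (8c) holds. If $I_2=[I]$, the zero vector satisfies (8a) and we are done. Otherwise, the middle inequality in (9) forces $\tau_i\gamma\ne0$ for every $i\notin I_2$. Then $\psi_0(\gamma)=0$, and $g^\top\gamma<0$ by Lemma 3. Rescale $\gamma$ and $\tau$ by reciprocal positive factors so that $g^\top\gamma=-\epsilon$. With $\alpha_i:=1/\tau_i$, system (9) gives (8a) and (8b).

Finally, the conditions $\alpha_i\ge0$ and $\alpha_iw_i(x)\ge1$ amount to the convex conditions $\alpha_i>0$ and $1/\alpha_i\le w_i(x)$. Condition (8c) is convex, and all the others are linear in $(\gamma,\alpha)$. □

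## 5 Conclusion

Under (A1)–(A4), a decision satisfies the joint chance constraint exactly when Markov's inequality, applied to one combination of the moment functions, proves that it does. A single separating hyperplane produces that combination. In Theorem 1(c), the only source of nonconvexity is the requirement that all the constraints share it. The convex reformulations of Xie and Ahmed arise when this requirement is automatic or can be absorbed by a normalization.

## References

[1] Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

[2] Chen, W., Sim, M., Sun, J., and Teo, C.-P. (2010). From CVaR to uncertainty set: Implications in joint chance-constrained optimization. *Operations Research*, 58(2):470–485.

[3] Han, S., Tao, M., Topcu, U., Owhadi, H., and Murray, R. M. (2015). Convex optimal uncertainty quantification. *SIAM Journal on Optimization*, 25(3):1368–1387.

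[4] Hanasusanto, G. A., Roitch, V., Kuhn, D., and Wiesemann, W. (2015). A distributionally robust perspective on uncertainty quantification and chance constrained programming. *Mathematical Programming*, 151(1):35–62.

[5] Hanasusanto, G. A., Roitch, V., Kuhn, D., and Wiesemann, W. (2017). Ambiguous joint chance constraints under mean and dispersion information. *Operations Research*, 65(3):751–767.

[6] Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

[7] Marshall, A. W. and Olkin, I. (1961). Game theoretic proof that Chebyshev inequalities are sharp. *Pacific Journal of Mathematics*, 11(4).

[8] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[9] Tian, Y. and Zeng, B. (2026). A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

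[10] Xie, W. and Ahmed, S. (2018). On deterministic reformulations of distributionally robust joint chance constrained optimization problems. *SIAM Journal on Optimization*, 28(2):1151–1182. Statement numbers refer to the preprint of May 8, 2017.

[11] Zhen, J., Kuhn, D., and Wiesemann, W. (2025). A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. *Operations Research*. doi:10.1287/opre.2021.0268.

[12] Zymler, S., Kuhn, D., and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, 137(1-2):167–198.
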